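# Exact Equilibrium Recovery in General-Sum Games via KL Regularization and Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

In zero-sum games, KL regularization makes the equilibrium a Lipschitz function of the rewards, so solving an estimated game recovers the true equilibrium policy. In general-sum games, existing offline guarantees control only exploitability. We prove a stability theorem for coarse correlated equilibria (CCE) of arbitrary KL-regularized $m$-player games. Every CCE with a positive quadratic margin, which includes every Nash equilibrium, lies within $(1+O(\eta))^m\zeta$ of an *exact* CCE of any game whose rewards differ by at most $\zeta$. Here $1/\eta$ is the regularization strength. Consequently, exact regularized CCE can be selected as a Lipschitz function of the game. Offline, a pessimism-free mirror descent method gets within $\tilde O(1/\sqrt n)$ of an exact CCE from $n$ samples, with optimal amplification $\Theta(\eta)^m$ for $\eta\ge8$. Its exploitability is $\tilde O(1/n)$, improving the previous tractable rate of $\tilde O(1/\sqrt n)$. We obtain the same exploitability rate for correlated equilibria. In contrast, getting within constant distance of an exact regularized Nash equilibrium can require a number of samples doubly exponential in $m$.

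## 1 Introduction

Offline multi-agent learning estimates a game from logged data and then solves the estimate. The result can be judged by its *exploitability*, the amount a player could gain by deviating, or by its *distance* from an exact equilibrium of the true game. The second criterion matters whenever the policy is used to predict behavior or welfare. A policy with tiny exploitability can be far from every exact equilibrium (Etessami and Yannakakis, 2010).

For two-player zero-sum games, KL regularization controls both quantities. Zhang, Chen and Jiang (2026) show that the regularized equilibrium is Lipschitz in the rewards, and they deduce $\tilde O(1/n)$ exploitability without pessimism. Their argument uses strong monotonicity, which general-sum games lack.

Chen and Zhang (2026a) extend pessimism-free learning to general-sum games by bounding exploitability directly. Their Nash equilibrium (NE) algorithm, GANE, has rate $\tilde O(1/n)$ but calls a Nash oracle. Their tractable CCE algorithm, GAMD, is shown to have rate $\tilde O(1/\sqrt n)$. They attribute the difference to correlation and leave correlated equilibria (CE) open. This leaves a basic question unanswered: *does KL regularization make any equilibrium of a general-sum game stable enough to be recovered?*

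We show that it does, and that correlation is necessary for this. Our contributions are as follows.

1. **Stability in Every Regularized Game.** We bound the distance from an approximate CCE with a margin to an exact CCE (Theorem 4.2). The bound is independent of the action sets and reference policies. It assumes no uniqueness, monotonicity or genericity. It yields a Lipschitz selection of exact equilibria and extends to smooth strongly concave games.
2. **Tractable Recovery and Fast Rates.** Changing GAMD's stepsize from $1/t$ to $2/(t+1)$ gives distance $\tilde O(1/\sqrt n)$ and exploitability $\tilde O(1/n)$ (Theorem 5.2). A second algorithm attains exploitability $\tilde O(1/n)$ for CE (Theorem 5.3).
3. **Optimality and Separation from Nash.** The factor $\Theta(\eta)^m$ is unavoidable. No algorithm recovers a regularized NE at a rate better than $n^{-1/(2\cdot3^{m/2})}$. With two players, NE recovery can require $e^{\Omega(\eta)}$ samples when $O(\eta^6)$ suffice for CCE (Theorem 6.1).

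**Organization.** Sections 2 and 3 give the model and coverage condition. Section 4 develops the stability theory, Section 5 the algorithms, and Section 6 the lower bounds. Sections 7–9 discuss related work and conclude. Appendix A contains the full proofs.

| Work | Games | Target | Exploitability | Distance to exact equilibrium | Needs Nash oracle |
|---|---|---|---|---|---|
| Zhang, Chen and Jiang (2026) | Zero-sum | NE | $1/n$ | $1/\sqrt n$ | No |
| Chen and Zhang (2026a) | General-sum | NE | $1/n$ | — | Yes |
| Chen and Zhang (2026a) | General-sum | CCE | $1/\sqrt n$ | — | No |
| **Theorem 5.2** | General-sum | CCE | $1/n$ | $1/\sqrt n$ | No |
| **Theorem 5.3** | General-sum | CE | $1/n$ | — | No |
| **Theorem 6.1** (any algorithm) | General-sum | NE | — | $\Omega(n^{-1/(2\cdot3^{m/2})})$ | — |

*Table 1: Dependence on the sample size in KL-regularized games, up to logarithms.*

## 2 Problem Formulation

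We use the model of Chen and Zhang (2026a). There are $m$ players with finite action sets $\mathcal A_i$, and $\mathcal A=\prod_i\mathcal A_i$. A context $x$ is drawn from a distribution $\rho$ on a countable set, and player $i$ has mean reward $r_i^\star(x,\boldsymbol a)\in[0,1]$.

At a fixed context, a *game* is a tuple $r=(r_i)$ of functions $\mathcal A\to[0,1]$, extended multilinearly to mixed strategies. We omit $x$ when it is fixed.

### 2.1 KL-Regularized Objectives

Fix $\eta>0$ and full-support reference policies $\pi_i^{\rm ref}$. For $\pi\in\Delta(\mathcal A)$ with marginals $\pi_i$ and $\pi_{-i}$, set

$$V_i^\pi=\mathbb E_\pi[r_i]-\eta^{-1}\mathrm{KL}(\pi_i\|\pi_i^{\rm ref}),\qquad G_i(\pi)=\max_{y\in\Delta(\mathcal A_i)}V_i^{y\times\pi_{-i}}-V_i^\pi .$$

### 2.2 Target Equilibria

Let $\mathrm{CCE}(r)=\{\pi:G_i(\pi)\le0\text{ for all }i\}$. This set is compact and convex because each $G_i$ is continuous and convex. Its product members form $\mathrm{NE}(r)$. These are the logit equilibria of McKelvey and Palfrey (1995), and they exist by Brouwer's theorem.

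For a contextual policy $\pi$ and $\mathrm E\in\{\mathrm{NE},\mathrm{CCE}\}$, define in the true game

$$\mathrm{Gap}_{\rm CCE}(\pi)=\sum_i\mathbb E_{x}\big[G_i(\pi(\cdot|x))_+\big],\qquad 
\mathrm{Dist}_{\rm E}(\pi)^2=\mathbb E_x\min_{\pi'\in \mathrm E(r^\star(x,\cdot))}\mathrm{TV}\big(\pi(\cdot|x),\pi'\big)^2 .$$

The positive part prevents one player's slack from offsetting another's violation.

For a Markov kernel $\phi$ on $\mathcal A_i$, let $\phi\diamond\pi$ be the joint law after player $i$ passes its action through $\phi$. The CE exploitability is

$$\mathrm{Gap}_{\rm CE}(\pi)=\sum_i\mathbb E_x\max_\phi\big[V_i^{\phi\diamond\pi}(x)-V_i^\pi(x)\big].$$

### 2.3 Offline Learning Model

The data are $n$ independent draws $(x,\boldsymbol a)\sim\mu$, with rewards observed under independent centered $1$-sub-Gaussian noise. Each $r_i^\star$ belongs to a known finite class $\mathcal Q_i$ of $[0,1]$-valued functions. We write $|\mathcal Q|=\max_i|\mathcal Q_i|$, let $\hat Q_i$ be the least-squares estimate, and put $\mathcal Z_i=\hat Q_i-r_i^\star$.

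## 3 Unilateral Data Coverage

**Assumption 3.1** (Reference-anchored unilateral concentrability; Chen and Zhang, 2026a,b). We have $\rho(x)\pi(\boldsymbol a|x)\le C_{\rm uni}\,\mu(x,\boldsymbol a)$ for every player $i$ and every policy of the form $\pi=\pi_i\times\pi_{-i}^{\rm ref}$.

Let $C_\eta$ be the smallest constant for which the same inequality holds over all product policies in which every player but one satisfies $\pi_j\le e^\eta\pi_j^{\rm ref}$. Then $C_\eta\le e^{\eta(m-1)}C_{\rm uni}$. It can be much smaller: if $\mu$ is $\rho$ times the uniform distribution on $\mathcal A$, then $C_\eta\le|\mathcal A|$ for every $\eta$. Our statistical bounds are expressed through

$$\varepsilon_n^2=\frac{9\,C_\eta\log(m|\mathcal Q|/\delta)}{n}.$$

## 4 Stability of Regularized Equilibria

### 4.1 Equilibria with a Margin

A *profile* is a tuple $p=(p_1,\dots,p_m)$ of mixed strategies. Define

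$$U_i(p)=\eta\, r_i(p)-\mathrm{KL}(p_i\|\pi_i^{\rm ref}),\qquad h(y,y')=\|\sqrt y-\sqrt{y'}\|_2,\qquad d(p,p')^2=\sum_ih(p_i,p_i')^2 .$$

We use the standard Hellinger inequalities

$$h^2\le\mathrm{KL},\qquad \|y-y'\|_1\le2h(y,y'),\qquad \mathrm{TV}(\otimes_ip_i,\otimes_ip_i')\le d(p,p').\tag{1}$$

A *lottery* $\nu$ is a finitely supported distribution over profiles, such as the uniform distribution over the iterates of self-play. It induces the joint policy $\pi^\nu=\mathbb E_{P\sim\nu}[\otimes_iP_i]$. Let $W$ be the 2-Wasserstein distance associated with $d$. By (1), $\mathrm{TV}(\pi^\nu,\pi^{\nu'})\le W(\nu,\nu')$.

For $c\in[0,1]$, define

$$\Gamma_i^c(\nu;r)=\max_{y\in\Delta(\mathcal A_i)}\mathbb E_{P\sim\nu}\big[U_i(y,P_{-i})-U_i(P)+c\,h(y,P_i)^2\big].$$

We say that $\nu$ **has margin $c$ in $r$** if $\Gamma_i^c(\nu;r)\le0$ for all $i$. Each deviation must then lose an amount proportional to its squared distance from the prescribed play. Convexity of KL gives

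$$\eta\,G_i(\pi^\nu)\le\Gamma_i^0(\nu;r),\tag{2}$$

so a lottery with margin $0$ induces an exact CCE. It remains an equilibrium even if the KL cost is charged after the lottery is drawn.

Every regularized NE $p$ has margin $1$, because deviating to $y$ lowers $U_i$ by exactly $\mathrm{KL}(y\|p_i)$.

**Lemma 4.1** (Second-order perturbation). *For games $r,r'$, let $\mathcal E_i^2=\mathbb E_\nu\max_{a_i}|(r_i-r_i')(a_i,P_{-i})|^2$. For $0<\lambda\le c$,*

$$\Gamma_i^{c-\lambda}(\nu;r)\le\Gamma_i^c(\nu;r')+\eta^2\mathcal E_i^2/\lambda .$$

*Proof.* Let $z=(r_i-r_i')(\cdot,P_{-i})$. Passing from $r'$ to $r$ changes the gain from deviating to $y$ by $\eta\langle y-P_i,z\rangle$. By (1), this is at most $2\eta h(y,P_i)\|z\|_\infty\le\lambda h(y,P_i)^2+\eta^2\|z\|_\infty^2/\lambda$. ∎

A margin therefore removes the first-order error even when play is correlated. An arbitrary CCE need not have this property. Take two players with actions $\pm1$, uniform references and common reward $\frac12+\zeta a_1a_2$ for small $\zeta>0$. The uniform law on $\{a_1=a_2\}$ is a CCE. Under the reward $\frac12-\zeta a_1a_2$, the same law has $G_i=\zeta$. It is also a constant distance from every CCE of that game, since all of these have $\mathrm{Cov}(a_1,a_2)\le0$.

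### 4.2 Stability Guarantees

Our main theorem exchanges part of the margin for exactness.

**Theorem 4.2** (Error bound). *Let $c\ge0$, $\lambda>0$, $c+2\lambda\le1$ and $\epsilon\ge0$. Suppose that $\Gamma_i^{c+2\lambda}(\nu;r)\le\epsilon$ for all $i$. Then there is a lottery $\nu^\star$ with margin $c$ in $r$ such that*

$$W(\nu,\nu^\star)\le\Big[\big(1+4\eta/\lambda\big)^m-1\Big]\frac{\sqrt{\lambda\epsilon}}{\eta}.$$

Combining this with Lemma 4.1, with $\epsilon=\eta^2\|r-r'\|_\infty^2/\lambda$, gives stability in the rewards.

**Corollary 4.3** (Lipschitz stability). *If $\nu$ has margin $c+3\lambda\le1$ in $r'$, then some $\nu^\star$ with margin $c$ in $r$ satisfies*

$$W(\nu,\nu^\star)\le\big[(1+4\eta/\lambda)^m-1\big]\,\|r-r'\|_\infty .$$

*In particular, every element of $\mathrm{NE}(r')$ is within total variation $[(1+12\eta)^m-1]\|r-r'\|_\infty$ of $\mathrm{CCE}(r)$.*

The choices of nearby equilibria can be made consistently across all games.

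**Corollary 4.4** (Lipschitz selection). *Fix the action sets, the references and $\eta$. There is a Lipschitz map $\Pi$ on the space of all games such that $\Pi(r)\in\mathrm{CCE}(r)$ for every $r$.*

Both regularization and correlation are needed. Without regularization, even a single player has no continuous selection through a tie. Regularized NE has no continuous selection already in $2\times2$ games with $\eta>4$ (Appendix A.2).

The proof of Theorem 4.2 uses only curvature and smoothness, so it also applies outside the KL setting.

**Corollary 4.5** (Strongly concave games). *Consider a game with compact convex Euclidean strategy sets and continuously differentiable utilities $U_i$. Suppose that $U_i$ is $2$-strongly concave in $p_i$ and that $\nabla_iU_i$ is $2\eta$-Lipschitz in $p_{-i}$. Then Theorem 4.2 holds with $h$ the Euclidean distance.*

*Moreover, suppose the gradients are bounded by $B$. In the oracle model stated in Appendix A.2, a lottery within $W$-distance $\zeta$ of an exact CCE (a lottery with margin $0$) is computable in time polynomial in the total dimension and $\log(B(1+\eta)/\zeta)$.*

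### 4.3 Proof Sketch of Theorem 4.2

**Repairing a group.** Let a set $J$ of players switch to a Nash equilibrium among themselves while the others keep following $\nu$. The constraints of $J$ now hold exactly. The others acquire a violation quadratic in the distance moved, and that distance may be large.

**Using a distant repair.** Suppose two repairs are at distance $D$. Mixing them with weight $\theta$ moves the lottery by $\sqrt\theta D$ and creates slack of order $\theta D^2$ among the players who moved. The slack is the square of the displacement, whatever the value of $D$. A distant repair can therefore be used with small probability.

**Choosing the groups.** By the minimax theorem, it suffices to satisfy one weighted sum of the constraints at a time. We sort the players by weight and take the longest prefix whose repair is nearby. We mix this repair with that of a longer prefix, chosen so that the players outside it carry little weight. Appendix A.1 gives the details.

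## 5 Pessimism-Free Equilibrium Recovery

The regret analysis for stepsize $1/t$ spends all the curvature of the regularizer. With stepsize $2/(t+1)$, half of it remains as a margin.

> **Algorithm 1: Margin Anchored Mirror Descent (MAMD)**
>
> 1. Fit each $\hat Q_i$ by least squares and set $\pi_i^{(1)}=\pi_i^{\rm ref}$.
> 2. For $t=1,\dots,T$, with $\gamma_t=2/(t+1)$, each player updates
> $$\pi_i^{(t+1)}(a|x)\propto\pi_i^{\rm ref}(a|x)^{\gamma_t}\,\pi_i^{(t)}(a|x)^{1-\gamma_t}\exp\big(\gamma_t\eta\,\hat Q_i(x,a,\pi_{-i}^{(t)})\big).$$
> 3. Output $\bar\pi=\frac1T\sum_{t=1}^T\otimes_i\pi_i^{(t)}$.

MAMD is decentralized and has the same cost per iteration as GAMD.

### 5.1 Theoretical Guarantees of MAMD

Let $\nu_x$ be uniform over the first $T$ iterates at context $x$, and let $\omega_T=(1+\log T)/T$.

**Lemma 5.1** (Regret with a margin). *For all $i$ and $x$, $\Gamma_i^{1/2}(\nu_x;\hat Q(x,\cdot))\le\eta^2\omega_T$. Every iterate satisfies $\pi_i^{(t)}\le e^\eta\pi_i^{\rm ref}$.*

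**Theorem 5.2.** *Under Assumption 3.1, with probability at least $1-\delta$, MAMD satisfies*

$$\mathrm{Dist}_{\rm CCE}(\bar\pi)\le\big[(1+24\eta)^m-1\big]\sqrt{m\varepsilon_n^2+\omega_T},\qquad \mathrm{Gap}_{\rm CCE}(\bar\pi)\le m\eta\,(2\varepsilon_n^2+\omega_T).$$

For $T=n$, the exploitability is $\tilde O(m\eta e^{\eta m}C_{\rm uni}\log(|\mathcal Q|/\delta)/n)$. This is the bound that Chen and Zhang (2026a) obtain with a Nash oracle.

**Theorem 5.3** (Correlated equilibria). *Let $A=\max_i|\mathcal A_i|\ge2$. Under Assumption 3.1, there is a decentralized pessimism-free algorithm whose output after $T$ iterations satisfies, with probability at least $1-\delta$,*

$$\mathrm{Gap}_{\rm CE}(\bar\pi)\le m\eta\,\varepsilon_n^2+4m\sqrt{A\log A/T}.$$

*In each iteration, each player solves one convex program over its own mixed strategies. Taking $T=n^2$ gives the rate $\tilde O(1/n)$.*

### 5.2 Proof Sketch of Theorems 5.2 and 5.3

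Lemma 5.1 supplies an approximate margin of $1/2$ in the estimated game. Spending all of it in Lemma 4.1 bounds the exploitability. Spending $1/6$ there and $1/3$ in Theorem 4.2 bounds the distance.

For CE, each player minimizes swap regret on linearized payoffs, which leaves the curvature available to absorb the regression error. The data-processing inequality then accounts for the KL penalty on the marginal. See Appendices A.3–A.5.

## 6 Limits of Equilibrium Recovery

**Theorem 6.1.** *Each statement below concerns a pair of instances with one context, uniform references, uniform data, standard Gaussian noise and $|\mathcal Q|=2$. For every algorithm, the stated bound holds with probability at least $1/4$ on one of the two instances.*

*(a) For $\eta\ge8$, any $m$ and $n$, and two actions per player,*
$$\mathrm{Dist}_{\rm CCE}\ge\tfrac14\min\{1,(\eta/8)^m/\sqrt n\}.$$

*(b) For $\eta\ge4$, even $m$, any $n$, and two actions per player,*
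$$\mathrm{Dist}_{\rm NE}\ge\tfrac14\,n^{-1/(2\cdot3^{m/2})}.$$

*(c) For sufficiently large $\eta$, two players with at most $\eta$ actions each, and $n\le e^{\eta/25}$,*
$$\mathrm{Dist}_{\rm NE}\ge1/5.$$

In (a) and (b), $C_{\rm uni}=2$ and $C_\eta\le2^m$. Theorem 5.2 with $T=n$ then gives distance $O(\eta)^m/\sqrt n$ at constant confidence. This matches (a) up to the constant in the base.

For fixed $\eta\ge4$, accuracy below $1/8$ thus takes $2^{O(m)}$ samples for CCE and more than $4^{3^{m/2}}$ for NE. In (c), $C_\eta\le\eta^2$, so MAMD has $\mathrm{Dist}_{\rm CCE}=O(\eta^3/\sqrt n)$ for large $T$.

Parts (b) and (c) are consistent with GANE's exploitability bound. They show that its output can be nearly unexploitable and yet far from every exact NE.

## 7 Related Work

**Offline Learning in Games.** Pessimistic methods attain exploitability $\tilde O(1/\sqrt n)$ under unilateral coverage (Cui and Du, 2022; Zhang, Bai and Jiang, 2023). Pessimism-free fast rates are known for zero-sum games (Zhang, Chen and Jiang, 2026), zero-sum Markov games (Chen et al., 2026) and near-potential games (Chen and Zhang, 2026b). The closest work is Chen and Zhang (2026a). We take from it the model, the form of the update, and the change of measure through the reference policy.

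**Sensitivity of Equilibria.** Lipschitz bounds for regularized equilibria are known in strongly monotone settings (Zhang, Chen and Jiang, 2026; Gonzales et al., 2026). Without regularization, uniqueness of CE is robust to perturbation (Viossat, 2008), but nearby games can have very different sets of equilibrium payoffs (Lehrer et al., 2011). The instability of CCE is also an obstacle in reinforcement learning (Xie et al., 2020). Etessami and Yannakakis (2010) show that approaching an exact NE is FIXP-complete with three or more players. Theorem 6.1(b) is a statistical relative of their error-amplifying examples.

**Error Bounds.** Classical error bounds have constants that depend on the constraint matrix (Hoffman, 1952) or on a strictly feasible point (Robinson, 1975). Without such a point, even convex quadratic systems can have exponentially small Hölder exponents (Wang and Pang, 1994). The CCE constraints need not be strictly feasible, yet Theorem 4.2 is uniform over games. Its use of minimax duality follows the existence proof for CE by Hart and Schmeidler (1989).

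**Linearized Regret.** The stepsize $2/(t+1)$ is standard in strongly convex optimization (Lacoste-Julien et al., 2012). Absorbing noise in a negative quadratic term is a familiar route to fast rates (Liang et al., 2015). Distributions satisfying linearized equilibrium conditions are the expected variational inequality solutions of B. H. Zhang et al. (2025), and our margin condition relaxes their playerwise version. Our CE algorithm adapts the templates of Blum and Mansour (2007) and Gordon et al. (2008). Theorem 6.1(a) uses the collapse of CCE in zero-sum polymatrix games (Cai et al., 2016).

## 8 Discussion

Several questions remain open. The selection in Corollary 4.4 is not constructive, and its Lipschitz constant depends on the number of actions. For CE we bound exploitability but not distance. The amplification factor is shown to be tight only for $\eta\ge8$. The coverage factor $C_\eta$ can still be exponential in $\eta m$, as in earlier work. Finally, in Markov games one would like to know how the amplification depends on the horizon.

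## 9 Conclusion

KL regularization stabilizes general-sum games once correlated play is allowed. Exact regularized CCE admit a Lipschitz selection, and pessimism-free self-play approaches the set of them at the parametric rate, with the exploitability previously obtained from a Nash oracle. Regularized Nash equilibria admit neither a continuous selection nor parametric recovery.

## A Proofs

### A.1 Proof of Theorem 4.2

Let $P\sim\nu$. We use the fact that $h$ is a Euclidean distance after an embedding, together with two properties of the game.

**(P1)** For every $J\subseteq[m]$ there are deterministic strategies $\sigma_J=(\sigma_i)_{i\in J}$ such that $P^J=(\sigma_J,P_{-J})$ satisfies

$$\mathbb E[U_i(y,P^J_{-i})-U_i(P^J)]\le-h(y,\sigma_i)^2\qquad\text{for all } i\in J\text{ and all } y .$$

To see this, let $\sigma_J$ be a regularized NE of the game among $J$ with rewards $\mathbb E\,r_i(\cdot,P_{-J})$. The left side then equals $-\mathrm{KL}(y\|\sigma_i)$.

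**(P2)** If $p_i=p_i'$, then

$$U_i(y,p_{-i}')-U_i(p')\le U_i(y,p_{-i})-U_i(p)+2\eta\,h(y,p_i)\,d(p,p').$$

Indeed, the two deviation gains differ by $\eta\langle y-p_i,\,r_i(\cdot,p'_{-i})-r_i(\cdot,p_{-i})\rangle$, and (1) bounds both factors.

If $\epsilon=0$, take $\nu^\star=\nu$. Otherwise set

$$\kappa=\eta/\lambda,\qquad\beta=4\kappa,\qquad s=\sqrt{\lambda\epsilon}/\eta,\qquad R=[(1+\beta)^m-1]s,$$

so that $\epsilon=\lambda\kappa^2s^2$.

**Step 1: The effect of one repair.** Fix one $P^J$ for each $J$, all defined on the probability space of $P$, with $P^\emptyset=P$. Let

$$e_J^2=\mathbb E\,d(P,P^J)^2,\qquad F_i^J(y)=\mathbb E\big[U_i(y,P^J_{-i})-U_i(P^J)+c\,h(y,P_i^J)^2\big].$$

We claim that

$$\lambda^{-1}F_i^J(y)\le\kappa^2(s+e_J)^2\,\mathbf 1\{i\notin J\}-\mathbb E\,h(y,P_i^J)^2.\tag{3}$$

For $i\in J$, this follows from (P1) and $1-c\ge\lambda$. For $i\notin J$, we have $P_i^J=P_i$. The hypothesis, (P2) and the inequality $2\eta hd\le\lambda h^2+\eta^2d^2/\lambda$ give

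$$F_i^J(y)\le\epsilon+\eta^2e_J^2/\lambda-\lambda\,\mathbb E\,h(y,P_i)^2 .$$

The first two terms sum to $\lambda\kappa^2(s^2+e_J^2)$, which proves (3).

**Step 2: Reduction to one weighted constraint.** Let $\mathcal W$ be the set of probability vectors $(w_J)_{J\subseteq[m]}$ with $\sum_Jw_Je_J^2\le R^2$. This is a nonempty polytope. For $w\in\mathcal W$, the lottery $\nu_w=\sum_Jw_J\,\mathrm{Law}(P^J)$ satisfies $W(\nu,\nu_w)\le R$.

The function $\sum_i\alpha_i\Gamma_i^c(\nu_w;r)$ is continuous and convex in $w$, and linear in $\alpha\in\Delta([m])$. By the minimax theorem, it suffices to find for each $\alpha$ some $w\in\mathcal W$ that makes it nonpositive.

Fix $\alpha$ and relabel the players so that $\alpha_1\ge\dots\ge\alpha_m$. For $0\le k\le m$, write

$$P^k=P^{[k]},\qquad e_k=e_{[k]},\qquad s_k=s+e_k,\qquad S_k=\sum_{j>k}\alpha_j .$$

**Step 3: Choosing two prefixes.** Let $l$ be the largest index with $s_l\le(1+\beta)^ls$. It exists because $s_0=s$. If $l=m$, then $e_m\le R$, and by (3) the point mass on $[m]$ is the required $w$.

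Suppose $l<m$, and put $b_j=(1+\beta)^j-1$. Choose $k\in\{l+1,\dots,m\}$ to maximize $\alpha_kb_{k-l}^2$, and let $b=b_{k-l}$. We have $b_j\ge j\beta$ and $b_{k-l+j}\ge(1+\beta)^jb$. The choice of $k$ therefore gives

$$S_l\le\alpha_kb^2\sum_{j\ge1}\frac1{(j\beta)^2}\le\frac{5\alpha_kb^2}{3\beta^2},\qquad S_k\le\alpha_k\sum_{j\ge1}(1+\beta)^{-2j}\le\frac{\alpha_k}{\beta^2}.\tag{4}$$

Let $D^2=\mathbb E\,d(P^l,P^k)^2$. By the triangle inequality and the maximality of $l$,

$$s_l+D\ge s_k>(1+\beta)^ks\ge(1+b)s_l .$$

Hence $D>bs_l$, and

$$\theta:=\frac{b^2s_l^2}{2D^2}<\frac12 .$$

Let $w$ put mass $1-\theta$ on $[l]$ and mass $\theta$ on $[k]$.

**Step 4: The mixture is nearby.** Since $e_k\le e_l+D$,

$$\sqrt{(1-\theta)e_l^2+\theta e_k^2}\le e_l+\sqrt\theta D\le e_l+bs_l=(1+b)s_l-s\le R .$$

Thus $w\in\mathcal W$.

**Step 5: The mixture satisfies the weighted constraint.** For a Euclidean distance,

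$$(1-\theta)h(y,u)^2+\theta h(y,v)^2\ge\theta(1-\theta)h(u,v)^2 .$$

Combining this with (3) eliminates the deviation $y$:

$$\lambda^{-1}\Gamma_i^c(\nu_w;r)\le\kappa^2\big[(1-\theta)s_l^2\mathbf 1\{i>l\}+\theta s_k^2\mathbf 1\{i>k\}\big]-\tfrac\theta2\,\mathbb E\,h(P_i^l,P_i^k)^2 .$$

The profiles $P^l$ and $P^k$ differ only at players $i\le k$, whose weights are at least $\alpha_k$. Multiply by $\alpha_i$ and sum over $i$. Using $s_k^2\le2s_l^2+2D^2$ and $S_k\le S_l$, and then (4) with $\beta=4\kappa$, we obtain

$$\begin{aligned}\lambda^{-1}\sum_i\alpha_i\Gamma_i^c(\nu_w;r)&\le\tfrac32\kappa^2S_ls_l^2+2\kappa^2S_k\theta D^2-\tfrac12\alpha_k\theta D^2\\&\le\alpha_k\big(\tfrac5{32}b^2s_l^2-\tfrac38\theta D^2\big)\\&=-\tfrac1{32}\alpha_kb^2s_l^2\le0.\qquad∎\end{aligned}$$

### A.2 Proofs of Corollaries 4.4 and 4.5

**Corollary 4.4.** We use Theorem 1.1 of Fefferman and Shvartsman (2018), which states the following. Let $F$ assign a nonempty compact convex subset of $\mathbb R^M$ to each point of a metric space. Suppose that the restriction of $F$ to every set of at most $2^M$ points has an $L$-Lipschitz selection. Then $F$ has a $\gamma_ML$-Lipschitz selection, where $\gamma_M$ depends only on $M$.

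Apply this to $F=\mathrm{CCE}$ on the space of games with the sup norm, and put $N=2^{|\mathcal A|}$. Given at most $N$ games, form a minimum spanning tree and choose a root. Assign the root a regularized NE, which has margin $1$.

Move outward along the tree, applying Corollary 4.3 with $\lambda=1/(3N)$ on each edge. A game at depth $j$ receives a lottery with margin $1-j/N\ge0$, and hence an exact CCE. Across an edge, the policy moves in total variation by at most $(1+12\eta N)^m$ times the length of the edge.

In a minimum spanning tree, every edge on the path from $r$ to $r'$ has length at most $\|r-r'\|_\infty$. The finite selection is therefore $N(1+12\eta N)^m$-Lipschitz. Since norms on $\mathbb R^{\mathcal A}$ are equivalent, the cited theorem applies. ∎

**No continuous selection of NE.** Take two players with actions $\pm1$, uniform references and $\eta>4$. For $z\in[-1,1]$, let $r_i=\frac12+\frac14a_i(a_{-i}+z)$. Both players have the same increasing response function, so every NE has a common mean $v$. It satisfies

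$$z=g(v):=(4/\eta)\operatorname{artanh}v-v.$$

A continuous selection $v(z)$ would be injective, with $v(-1)<0<v(1)$, and hence increasing. Its inverse $g$ would then be increasing near $0$. This contradicts $g'(0)=4/\eta-1<0$.

**Corollary 4.5.** The game among $J$ with utilities $\mathbb E\,U_i(\cdot,P_{-J})$ is concave, so it has an equilibrium (Rosen, 1965). Strong concavity then gives (P1). Integrating $\nabla_iU_i$ along the segment from $p_i$ to $y$ gives (P2). Appendix A.1 now applies unchanged.

For computation we use the model of B. H. Zhang et al. (2025). Gradients can be evaluated in polynomial time. The joint strategy set has a membership oracle, contains a unit ball, and lies in a ball of polynomial radius. Their Theorem 4.1 computes, in time polynomial in the dimension and $\log(B/\epsilon)$, a lottery such that

$$\mathbb E\sum_i\langle\nabla_iU_i(P),\phi(P)_i-P_i\rangle\le\epsilon$$

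for every affine self-map $\phi$ of the joint strategy set.

Taking $\phi(p)=(y,p_{-i})$ and using strong concavity gives $\Gamma_i^1\le\epsilon$. Theorem 4.2 with $c=0$ and $\lambda=1/2$ bounds the distance to an exact CCE by $8m(1+8\eta)^{m-1}\sqrt\epsilon$. This is at most $\zeta$ for a choice of $\epsilon$ with $\log(1/\epsilon)$ polynomial in the stated parameters. ∎

### A.3 Proof of Lemma 5.1

Fix $i$, $x$ and $y$. Write $p_t=\pi_i^{(t)}$, $q_t=\eta\hat Q_i(x,\cdot,\pi_{-i}^{(t)})$ and $K_t=\mathrm{KL}(y\|p_t)$.

The update gives $p_t\propto\pi_i^{\rm ref}e^{z_t}$, where $z_1=0$ and $z_{t+1}=(1-\gamma_t)z_t+\gamma_tq_t$. The entries of $z_t$ lie in $[0,\eta]$, so $p_t\le e^\eta\pi_i^{\rm ref}$.

In the estimated game, expanding the KL terms gives

$$U_i(y,\pi_{-i}^{(t)})-U_i(\pi^{(t)})=\big\langle q_t-\log(p_t/\pi_i^{\rm ref}),\,y-p_t\big\rangle-K_t.\tag{5}$$

Up to an additive constant, the first vector is $g_t=q_t-z_t$, whose entries lie in $[-\eta,\eta]$. Since $p_{t+1}\propto p_te^{\gamma_tg_t}$, Hoeffding's lemma gives

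$$K_t-K_{t+1}\ge\gamma_t\langle g_t,y-p_t\rangle-\gamma_t^2\eta^2/2 .$$

Dividing by $\gamma_t$ and summing,

$$\sum_{t=1}^T\langle g_t,y-p_t\rangle\le K_1+\tfrac12\sum_{t=2}^TK_t-\tfrac{T+1}2K_{T+1}+\eta^2\log(T+1).$$

Add $\sum_t[\frac12h(y,p_t)^2-K_t]$ to both sides. By (5), the left side becomes $T$ times the objective defining $\Gamma_i^{1/2}$ at $y$. By (1) and the triangle inequality, the right side is at most

$$\tfrac12h(y,p_1)^2-h(y,p_{T+1})^2+\eta^2\log(T+1)\le h(p_1,p_{T+1})^2+\eta^2\log(T+1).$$

Finally, $h(p_1,p_{T+1})^2\le\mathrm{KL}(\pi_i^{\rm ref}\|p_{T+1})\le\eta^2/8$ by Hoeffding's lemma, and $\frac18+\log(T+1)\le1+\log T$. ∎

### A.4 Proof of Theorem 5.2

**Step 1: Regression.** Fix $f\in\mathcal Q_i$, let $Z=f-r_i^\star$, and let $\xi_\tau$ be the noise in sample $\tau$. Least squares can select $f$ only if $\sum_\tau(Z_\tau^2-2Z_\tau\xi_\tau)\le0$. This event has probability at most

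$$\mathbb E\exp\Big(-\tfrac14\sum_\tau(Z_\tau^2-2Z_\tau\xi_\tau)\Big)\le\big(\mathbb E_\mu e^{-Z^2/8}\big)^n\le e^{-n\mathbb E_\mu Z^2/9},$$

where we used $e^{-u/8}\le1-u/9$ on $[0,1]$. By a union bound, with probability at least $1-\delta$ we have $C_\eta\mathbb E_\mu\mathcal Z_i^2\le\varepsilon_n^2$ for all $i$.

**Step 2: Coverage.** Let

$$\mathcal E_i(x)^2=\frac1T\sum_t\max_{a_i}\big|\mathcal Z_i(x,a_i,\pi_{-i}^{(t)})\big|^2 .$$

For each $t$, consider the policy in which player $i$ takes the maximizing action and the others follow $\pi_{-i}^{(t)}$. By Lemma 5.1, it is among the policies defining $C_\eta$. Jensen's inequality then gives

$$\mathbb E_x\,\mathcal E_i(x)^2\le C_\eta\mathbb E_\mu\mathcal Z_i^2\le\varepsilon_n^2.\tag{6}$$

**Step 3: Exploitability.** Lemmas 5.1 and 4.1 with $\lambda=1/2$ give $\Gamma_i^0(\nu_x;r^\star)\le\eta^2(\omega_T+2\mathcal E_i(x)^2)$. The bound on $\mathrm{Gap}_{\rm CCE}$ follows from (2) and (6).

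**Step 4: Distance.** The same lemmas with $\lambda=1/6$ give

$$\Gamma_i^{1/3}(\nu_x;r^\star)\le\eta^2\Big(\omega_T+6\sum_j\mathcal E_j(x)^2\Big).$$

Apply Theorem 4.2 with $c=0$ and $\lambda=1/6$. It yields an exact CCE whose total variation distance from $\bar\pi(\cdot|x)$ is at most

$$\big[(1+24\eta)^m-1\big]\Big(\omega_T/6+\sum_j\mathcal E_j(x)^2\Big)^{1/2}.$$

Squaring, averaging over $x$ and using (6) completes the proof. ∎

### A.5 Proof of Theorem 5.3

Fix $x$ and $i$, and let $\mathcal B=\{p\in\Delta(\mathcal A_i):e^{-\eta}\le p/\pi_i^{\rm ref}\le e^\eta\}$. Write $p\phi$ for the image of $p$ under a kernel $\phi$. For $q\in[0,\eta]^{\mathcal A_i}$, define

$$\begin{aligned}\ell(\phi,p,q)&=\big\langle q-\log(p/\pi_i^{\rm ref}),\,p\phi-p\big\rangle\\&=\sum_{a,b}\phi(b|a)\,p(a)\Big[q(b)-q(a)+\log\frac{p(a)\pi_i^{\rm ref}(b)}{p(b)\pi_i^{\rm ref}(a)}\Big].\end{aligned}$$

This function is affine in $q$. It is convex in $p$ because $u\log(u/v)$ is jointly convex. For each $q$, it vanishes at $p\propto\pi_i^{\rm ref}e^q$, which lies in $\mathcal B$. The minimax theorem therefore gives $\min_{p\in\mathcal B}\max_q\ell(\phi,p,q)\le0$ for every $\phi$.

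**Step 1: The algorithm.** Start with the uniform kernel $\phi_1$, and let $\gamma=\eta^{-1}\sqrt{A\log A/T}$. In round $t$, player $i$ solves a convex program to find $p_t=\pi_i^{(t)}\in\mathcal B$ with $\max_q\ell(\phi_t,p_t,q)\le\eta/T$. It then sets

$$q_t=\eta\hat Q_i(x,\cdot,\pi_{-i}^{(t)}),\qquad g_t=q_t-\log(p_t/\pi_i^{\rm ref}),\qquad\phi_{t+1}(b|a)\propto\phi_t(b|a)e^{\gamma p_t(a)g_t(b)}.$$

Let $\nu$ be uniform over the $T$ profiles, and output $\bar\pi=\pi^\nu$.

**Step 2: Regret.** Row $a$ of the kernel runs exponential weights on gains of range at most $3\eta p_t(a)$. Summing the standard regret bound over rows gives, for every $\phi$,

$$\sum_t\ell(\phi,p_t,q_t)\le\eta+\frac{A\log A}\gamma+\frac98\gamma\eta^2T\le4\eta\sqrt{TA\log A}.$$

**Step 3: The true game.** Apply identity (5) with $y=p_t\phi$. Passing to the true rewards adds at most $2\eta\,h(p_t\phi,p_t)\|\mathcal Z_i(x,\cdot,\pi_{-i}^{(t)})\|_\infty$, while the KL term subtracts at least $h(p_t\phi,p_t)^2$. Hence, in the true game,

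$$\mathbb E_\nu[U_i(P_i\phi,P_{-i})-U_i(P)]\le4\eta\sqrt{A\log A/T}+\eta^2\mathcal E_i(x)^2 .$$

**Step 4: The marginal penalty.** We have $\mathbb E\,\mathrm{KL}(P_i\|\pi_i^{\rm ref})=\mathrm{KL}(\bar\pi_i\|\pi_i^{\rm ref})+\mathbb E\,\mathrm{KL}(P_i\|\bar\pi_i)$, and likewise for $P_i\phi$. Thus $\eta(V_i^{\phi\diamond\bar\pi}-V_i^{\bar\pi})$ equals the left side in Step 3 plus

$$\mathbb E\big[\mathrm{KL}(P_i\phi\|\bar\pi_i\phi)-\mathrm{KL}(P_i\|\bar\pi_i)\big].$$

This term is nonpositive by data processing. All iterates lie in $\mathcal B$, so (6) holds. Dividing by $\eta$, averaging over $x$ and summing over $i$ proves the theorem. ∎

### A.6 Proof of Theorem 6.1

Each part uses two games $r^\pm$ that differ only in player 1's reward, and by at most $n^{-1/2}$. The laws of the data then have KL divergence at most $1/2$, and hence total variation at most $1/2$.

Suppose the two equilibrium sets are at distance at least $2D$. The events $\{\mathrm{Dist}<D\}$ for the two games are disjoint, so one of them has probability at most $3/4$ under its own game. It remains to separate the equilibrium sets. In each construction, negating all actions exchanges $r^+$ and $r^-$, so we analyze only $r^+$.

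**Part (a).** Let the actions be $\pm1$ and let $\zeta=1/(2\sqrt n)$. With the constants $a_0=\pm\zeta$ and $a_{m+1}=0$, define

$$r_i^\pm=\tfrac12+\tfrac14a_i\big(a_{i-1}-\tfrac\zeta3a_{i+1}\big).$$

For a joint policy $\pi$, let $v_i=\mathbb E_\pi a_i$ and $c_i=\mathrm{Cov}_\pi(a_i,a_{i+1})$, so that $c_0=c_m=0$. If $y_i$ is the regularized best response to $\pi_{-i}$, then

$$G_i(\pi)=\eta^{-1}\mathrm{KL}(\pi_i\|y_i)-\tfrac14\big(c_{i-1}-\tfrac\zeta3c_i\big).$$

The covariances cancel in $\sum_i(\zeta/3)^iG_i(\pi)$. Every CCE therefore has $\pi_i=y_i$ for all $i$, that is,

$$v_i=\tanh\big(\tfrac\eta4(v_{i-1}-\tfrac\zeta3v_{i+1})\big).$$

In $r^+$ we have $v_0=\zeta$. Whenever $v_{i-1}\ge\zeta$, the argument of $\tanh$ is at least $\eta v_{i-1}/6$. Since $\tanh u\ge\frac34\min\{1,u\}$ for $u\ge0$, induction gives $v_i\ge\min\{\frac34,(\eta/8)^i\zeta\}\ge\zeta$.

Comparing the last player's marginals, the two CCE sets are at distance at least $\min\{\frac34,(\eta/8)^m\zeta\}$. This proves (a).

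**Part (b).** Form $m/2$ pairs of players with actions $a_j,a_j'\in\{\pm1\}$, and set $a_0=\pm n^{-1/2}$. Give the two members of pair $j$ the rewards

$$\tfrac12+\eta^{-1}a_j(a_j'+a_{j-1})\qquad\text{and}\qquad\tfrac12+\eta^{-1}a_ja_j' .$$

At an NE, the means satisfy $v_j'=\tanh v_j$ and $v_j=\tanh(v_j'+v_{j-1})$. Thus $\psi(v_j)=v_{j-1}$, where $\psi=\operatorname{artanh}-\tanh$ is odd and strictly increasing.

On $[0,\frac12]$ we have $\operatorname{artanh}v\le v+\frac49v^3$ and $\tanh v\ge v-\frac13v^3$, so $\psi(v)\le v^3$. In $r^+$ it follows that $v_j\ge\min\{\frac12,v_{j-1}^{1/3}\}$. This is the cube-root response of the critical mean-field Ising model. Iterating,

$$v_{m/2}\ge\tfrac12\,n^{-1/(2\cdot3^{m/2})}.$$

The two NE sets are at least this far apart, which proves (b).

**Part (c).** Let $K=\lfloor\eta/5\rfloor$ and $\zeta=e^{-K/9}$. The actions are $\{-K,\dots,K\}$, and

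$$r_1^\pm=1-\frac{(a_1-a_2\mp3\zeta)^2}{2K\eta},\qquad r_2=1-\frac{(a_1-a_2)^2}{2K\eta}.$$

For large $\eta$, these rewards lie in $[0,1]$ and $\|r^+-r^-\|_\infty\le12\zeta/\eta\le e^{-\eta/50}\le n^{-1/2}$.

Let $\varphi(z)=e^{-z^2/(2K)}$, and let $M(u)$ be the mean of the law on the action set proportional to $\varphi(a-u)$. This is an exponential family in $u$, so $M$ is increasing. At an NE of $r^+$, the means satisfy

$$v_1=M(v_2+3\zeta),\qquad v_2=M(v_1).$$

We claim that, for large $K$,

$$M(u)\ge u-\zeta\qquad\text{for all }u\in[-K,K/2].\tag{7}$$

The difference $M(u)-u$ is the ratio of $\sum_{|a|\le K}(a-u)\varphi(a-u)$ to $\sum_{|a|\le K}\varphi(a-u)$. The denominator is at least $\varphi(1/2)\ge1/2$. For the numerator, differentiate the Poisson summation formula

$$\sum_{a\in\mathbb Z}\varphi(a-u)=\sqrt{2\pi K}\sum_{j\in\mathbb Z}e^{-2\pi^2Kj^2}e^{2\pi\mathrm iju}$$

to get $|\sum_{a\in\mathbb Z}(a-u)\varphi(a-u)|=O(K^{3/2}e^{-2\pi^2K})$.

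Removing the terms with $a<-K$ increases this sum. Since $z\varphi(z)$ decreases for $z\ge\sqrt K$, removing the terms with $a>K$ lowers it by at most $\int_{K/2}^\infty z\varphi(z)\,dz=Ke^{-K/8}$. Both errors are $o(\zeta)$, which proves (7).

Now suppose $v_1<K/2-\zeta$. Monotonicity of $M$ and (7) force $v_2+3\zeta<K/2$. Applying (7) twice gives $v_1\ge v_2+2\zeta$ and $v_2\ge v_1-\zeta$, a contradiction.

Every NE of $r^+$ therefore has $v_1\ge0.4K$, and every NE of $r^-$ has $v_1\le-0.4K$. The actions span an interval of length $2K$, so the two sets are at total variation distance at least $0.4$. This proves (c). ∎
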